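# LOWER BOUNDS FOR A CLASS OF ALTERNATING DIRECTION AND NEWTON METHODS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how far the iteration count of the alternating direction method of Wen, Goldfarb and Yin for semidefinite programming (SDP) can be reduced. We consider deterministic, exact-arithmetic methods that operate on whole matrices and use the constraint map only through the projector onto the range of its adjoint. In one round, such a method may compute spectral decompositions, solve Newton systems exactly and apply arbitrary entrywise functions. For SDPs of order at most $n$ with primal and dual solutions of Frobenius norm at most one, estimating the optimal value within $\epsilon$ takes $\Omega(\min\{1/\epsilon,\sqrt n\})$ rounds. Hence the averaged alternating direction method is optimal in this class, up to a constant factor, when $\epsilon\ge n^{-1/2}$. For smaller $\epsilon$, an interior point method is optimal up to a factor $O(\log(n/\epsilon))$. For the stable set relaxations $\theta$ and $\theta_+$, explicit graphs force $\Omega(n^{1/3})$ rounds at relative accuracy $n^{-2/3}$, and $\Omega(n^{\delta/5})$ rounds even for an approximation within a factor $n^{1/3-\delta}$.

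**Key words.** semidefinite programming, alternating direction method, interior point method, lower bounds, Lovász theta function

**AMS subject classifications.** 90C22, 90C51, 90C60, 05C69

## 1. Introduction.

In this paper we study how many iterations could be saved by improving the alternating direction method of Wen, Goldfarb and Yin [20]. That method replaces the Schur complement system of an interior point method by one eigenvalue decomposition per iteration. Its implementation, SDPAD, adds an adaptive penalty parameter, a step size and a separate block for positivity constraints. One could go further and add extrapolation, adaptive scalings, or exact Newton steps. We prove lower bounds for a class of methods in which all of these are available.

Earlier lower bounds treat first-order and interior point methods separately. In [13, 15], bounds of order $1/k$ are proved for methods that apply the constraint operator $k$ times. They do not apply once linear systems may be solved. In [4, 8], slow behavior of the alternating direction method itself is analyzed. In [19], a family of long-step primal-dual methods is shown to need $\Omega(n^{1/3})$ iterations. In [5], repeated constraints bend the central path so that following it takes nearly $\sqrt n$ iterations, and in [1] general barriers are treated by means of very large coefficients. These three results constrain the steps or their proximity to a central path. We restrict only the operations from which iterates are built, although our first example borrows the repeated constraints of [5].

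Our main tool, a subspace that contains all iterates, is related to symmetry reduction for SDPs [16]. Spaces closed under ordinary and entrywise products describe the Weisfeiler–Leman algorithm, whose connection with SDP is developed in [11, 17]. In [10], the parity graphs of Cai, Fürer and Immerman [3] are used to show that alternating between the two closures can take $\Theta(n)$ steps. That result concerns isomorphism rather than optimal values, and it does not allow the two products to be mixed within a step, as a Newton system does. Cospectral graphs with different theta numbers are given in [18].

We obtain two results for the class of methods in Definition 2.1. Theorem 3.3 shows that the $O(1/k)$ error of the averaged alternating direction method cannot be improved, even by exact Newton steps, until $k$ is of order $\sqrt n$. Theorem 4.7 concerns the stable set relaxations tested in [20], where the method is given the whole adjacency matrix. It shows that polynomially many rounds are needed even to approximate the value within a polynomial factor. To our knowledge, neither bound was known for a class containing both splitting and interior point methods.

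Section 2 defines the class. Section 3 treats SDPs in standard form, and section 4 treats the stable set relaxations.

**1.1. Preliminaries.** We write $S^n$ for the symmetric matrices of order $n$, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\circ$ for the entrywise product. The all-ones vector is $e$, and $J=ee^\top$. The symbol $\mathbb E$ denotes a uniform average, and "rms" means root mean square. Statements in [20] are numbered as in the report of August 10, 2009.

## 2. A class of methods.

**2.1. Rounds.** Consider
$$\min_{X\in S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0, \tag{2.1}$$
normalized so that $\mathcal A\mathcal A^*=I$. Let $B=\mathcal A^*(b)$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{n\times n}$ onto the range of $\mathcal A^*$, and let $\Pi^\perp$ be the complementary projector. An *optimal pair* consists of $X^*,S^*\succeq0$ with
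$$\Pi X^*=B,\qquad \Pi^\perp(S^*-C)=0,\qquad \langle X^*,S^*\rangle=0 .$$
The optimal value is then $v^*=\langle C,X^*\rangle$.

**Definition 2.1.** A *matrix method* is a deterministic procedure that stores real numbers and $n\times n$ matrices exactly, starting from $I,J,B,C$. At any time it may transpose a matrix, form a linear combination with stored coefficients, take an inner product, or evaluate an arbitrary function of stored numbers. Its remaining work is divided into *rounds*, each with two phases.

- **Linear phase.** It applies any finite number of the maps $Y\mapsto\Pi Y$, $WY$, $YW$, $W\circ Y$. Here $Y$ is any stored matrix, and $W$ is a matrix stored before the round began.
- **Entrywise phase.** It forms any finite number of matrices with entries $f((Y_1)_{ij},\dots,(Y_r)_{ij})$, where $Y_1,\dots,Y_r$ are stored and $f$ is arbitrary.

All choices, including that of $f$, may depend on the stored numbers. The output is a stored number.

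**2.2. Methods in the class.** Let $V\in S^n$ be stored before a round. The traces of its powers determine its eigenvalues, and its spectral projectors are polynomials in $V$. The linear phase therefore yields every matrix function of $V$, including its positive semidefinite part $V_\dagger$. With the multiplier $y$ stored as $U=\mathcal A^*(y)$, an iteration of SDPAD reads
$$\begin{aligned}
U^{t+1}&=\mu B-\Pi(\mu X^t+S^t+Z^t-C),& Z^{t+1}&=\max(C-U^{t+1}-S^t-\mu X^t,0),\\
V^{t+1}&=C-U^{t+1}-Z^{t+1}-\mu X^t,& S^{t+1}&=V^{t+1}_\dagger,\\
X^{t+1}&=(1-\rho)X^t+\tfrac\rho\mu(S^{t+1}-V^{t+1}).
\end{aligned}\tag{2.2}$$
The block $Z$ is omitted if there is no constraint $X\ge0$. Starting from multiples of $I$, we can perform $k$ iterations in $k+1$ rounds, under any rule that computes $\mu$ and $\rho$ from stored numbers.

A linear phase can also solve any linear system assembled from the operations allowed in it. Indeed, the adjoint of such an operator has the same form, and the conjugate gradient method for the normal equations terminates in exact arithmetic. This covers the Newton systems of the usual barrier and primal-dual interior point methods. It also covers the semismooth Newton systems of [21], which involve $\Pi$ and maps $Y\mapsto\sum_{i,j}\omega_{ij}P_iYP_j$ with spectral projectors $P_i$. Each such Newton step takes $O(1)$ rounds.

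**Remark 2.2.** A matrix method cannot select a row, an entry or a constraint by its index. Presolving, coordinate methods, random starting matrices and the leverage-score weights of [9] lie outside the class. Some restriction is necessary, because computation with numbers is free and a method that could read the data would need no rounds.

**2.3. Indistinguishable problems.** Two problems of the same order are *$k$-indistinguishable* if every matrix method with at most $k$ rounds stores the same numbers on both.

**Lemma 2.3.** *Let $(\Pi,B,C)$ and $(\Pi',B',C')$ be two problems, and let $\phi(Y)=OYO^\top$ with $O$ orthogonal. Suppose that subspaces*
$$\mathcal H_0\subseteq\mathcal K_1\subseteq\mathcal H_1\subseteq\dots\subseteq\mathcal K_k\subseteq\mathcal H_k,$$
*all closed under transposition, satisfy the following conditions.*

1. *$I,J,B,C\in\mathcal H_0$, and each $\mathcal H_i$ is closed under $\circ$.*
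2. *$\mathcal K_i$ is invariant under $\Pi$ and under left, right and entrywise multiplication by elements of $\mathcal H_{i-1}$.*
3. *$\phi$ maps $J,B,C$ to $J,B',C'$, satisfies $\phi\Pi=\Pi'\phi$ on $\mathcal K_k$, and preserves $\circ$ on $\mathcal H_k$.*

*Then the problems are $k$-indistinguishable. Moreover, all matrices stored within $k$ rounds on the first problem lie in $\mathcal H_k$.*

*Proof.* We show by induction on the operations that the two runs store the same numbers, that their matrices correspond under $\phi$, and that the matrices of the first run lie in $\mathcal K_i$ and $\mathcal H_i$ during the two phases of round $i$.

Equal numbers lead to the same next operation. The map $\phi$ preserves linear combinations, transposes, inner products and ordinary products. Together with conditions 2 and 3, this settles the free operations and the linear phase. In the entrywise phase, replace $f$ by a polynomial that agrees with it on the finitely many arguments occurring in either run. The new matrix is then a linear combination of $J$ and entrywise products, so conditions 1 and 3 apply. □

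## 3. Standard form SDPs.

Let $\mathcal F(n,R_X,R_S)$ be the set of problems (2.1) of order at most $n$ that have an optimal pair with $\|X^*\|\le R_X$ and $\|S^*\|\le R_S$. The method knows $R_X,R_S>0$.

**3.1. The error of the alternating direction method.** The ergodic $O(1/k)$ rate is well known [7]. We derive the form needed here.

**Lemma 3.1.** *On a problem in $\mathcal F(n,R_X,R_S)$, run (2.2) without $Z$, with $X^0=S^0=0$, $\rho=1$ and $\mu=R_S/R_X$. Let $\bar X$ be the average of $X^1,\dots,X^k$, and put $\hat v=\langle C,B\rangle+\langle\Pi^\perp C,\bar X\rangle$. Then*
$$|\hat v-v^*|\le(1+\sqrt2)R_XR_S/k .$$

*Proof.* The norm of $(S^t-S^*,\mu(X^t-X^*))$ is nonincreasing by [20, Lemmas 2.5–2.7], where the Slater condition serves only to supply an optimal pair. Hence $\|S^k\|\le(1+\sqrt2)R_S$ and $\|X^k\|\le(1+\sqrt2)R_X$. By [20, Corollary 2.10],
$$\Pi X^t-B=\tfrac1\mu\Pi(S^t-S^{t-1}),\qquad \Pi^\perp(S^t-C)=\mu\Pi^\perp(X^t-X^{t-1}). \tag{3.1}$$
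Let $\bar S$ be the average of $S^1,\dots,S^k$. Summing (3.1) gives
$$\|\Pi\bar X-B\|\le(1+\sqrt2)R_X/k,\qquad\|\Pi^\perp(\bar S-C)\|\le(1+\sqrt2)R_S/k .$$
The lower estimate follows from $\hat v-v^*=\langle S^*,\bar X\rangle-\langle S^*,\Pi\bar X-B\rangle$.

For the upper estimate, (3.1) and complementarity give
$$0=\langle X^t,S^t\rangle=\langle B,S^t\rangle+\langle\Pi^\perp C,X^t\rangle+\tfrac1\mu\langle\Pi(S^t-S^{t-1}),S^t\rangle+\mu\langle\Pi^\perp(X^t-X^{t-1}),X^t\rangle .$$
The last two terms have nonnegative sums over $t$, since $2\langle u-v,u\rangle\ge\|u\|^2-\|v\|^2$ and $X^0=S^0=0$. Thus $\langle\Pi^\perp C,\bar X\rangle\le-\langle B,\bar S\rangle$, and
$$\hat v-v^*\le-\langle X^*,\bar S\rangle+\langle X^*,\Pi^\perp(\bar S-C)\rangle\le(1+\sqrt2)R_XR_S/k.\qquad\square$$

**3.2. A matching lower bound.** In the next example, a round reaches only one new group of coordinates, however many linear systems it solves.

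**Lemma 3.2.** *For every $k\ge1$ there are two $k$-indistinguishable problems in $\mathcal F(2(k+1)^2,R_X,R_S)$ whose optimal values differ by at least $R_XR_S/(10(k+1))$. Both are strictly primal and dual feasible.*

*Proof.* Put $L=k+1$, and divide $2L^2$ coordinates into $L$ groups of size $2L$. Let $d_j$ and $c_j$ be supported on group $j$, where they equal
$$d_j=(1,-1,0,\dots,0),\qquad c_j=(L-1,L-1,-1,\dots,-1).$$
Set $a_0=Ld_1$ and $a_j=c_j+Ld_{j+1}$ for $1\le j<L$. In problem $\tau=0$, let $a_L=c_L$. In problem $\tau=1$, let $a_L$ equal $(0,0,1,-1,0,\dots,0)$ on group $L$ and zero elsewhere. The problems are
$$\min\ \mathbf{Tr}(X)\quad\text{s.t.}\quad a_0^\top\operatorname{diag}(X)=-1,\quad a_j^\top\operatorname{diag}(X)=0\ \ (1\le j\le L),\quad X\succeq0 .$$
The vectors $e,a_0,\dots,a_L$ are mutually orthogonal. After normalizing the constraints, we have
$$\Pi Y=\sum_{j=0}^L\frac{a_j^\top\operatorname{diag}(Y)}{\|a_j\|^2}\operatorname{Diag}(a_j),\qquad B=-\frac{\operatorname{Diag}(a_0)}{\|a_0\|^2}. \tag{3.2}$$

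*Optimal pairs.* Let $\gamma=1-1/L$. Let $x$ have the entry $\gamma^{j-1}/L$ at the second coordinate of each group $j$. If $\tau=0$, also give it the entry $\gamma^{L-1}/(2L)$ at the last $2L-2$ coordinates of group $L$. All other entries are zero. Then $\operatorname{Diag}(x)$ is feasible, its trace is $1-\tau\gamma^L$, and $\|x\|^2\le3/(2L)$.

Put $s=e+\sum_{j=0}^L(1-\tau\gamma^{L-j})a_j$. On group $j$, its first entry is positive, its second is zero, and the others equal $\tau\gamma^{L-j}$. Hence $s\ge0$ and $s^\top x=0$, so $\operatorname{Diag}(x)$ and $\operatorname{Diag}(s)$ form an optimal pair. Each group of $s$ sums to $2L$, which gives $\|s\|\le2L^{3/2}$. The matrices $\operatorname{Diag}(x)+I$ and $I$ are strictly primal and dual feasible, respectively.

The two values differ by $\gamma^L\ge1/4$. Scale $b$ and $C$ so that the two norm bounds become $R_X$ and $R_S$. The difference is then at least $R_XR_S/(4\sqrt6L)\ge R_XR_S/(10L)$.

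*Indistinguishability.* Let $T_i$ be the space of vectors that are constant on each of the groups $i+1,\dots,L$. Define
$$\begin{aligned}
\mathcal H_{i-1}&=\operatorname{span}\{\operatorname{Diag}(h),\ h h'^\top:\ h,h'\in T_i\},&&1\le i\le L,\\
\mathcal K_i&=\mathcal H_{i-1}+\operatorname{span}\{\operatorname{Diag}(d_{i+1}),\ d_{i+1}h^\top,\ hd_{i+1}^\top:\ h\in T_i\},&&1\le i\le k .
\end{aligned}$$
These spaces are nested as in Lemma 2.3. Each $\mathcal H_i$ is closed under both products, and $I,J,B,C\in\mathcal H_0$.

For $h\in T_i$ we have $h^\top d_{i+1}=0$, and $h\circ d_{i+1}$ is a multiple of $d_{i+1}$. Therefore $\mathcal K_i$ is invariant under all three kinds of multiplication by $\mathcal H_{i-1}$.

The diagonal of any $Y\in\mathcal K_i$ lies in $T_i+\mathbb Rd_{i+1}$. This space contains $a_0,\dots,a_i$ and is orthogonal to $a_{i+1},\dots,a_L$. By (3.2), $\Pi Y$ lies in $\mathcal K_i$ and does not depend on $\tau$. Lemma 2.3 applies with $O=I$. □

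**Theorem 3.3.** *Let $0<\epsilon\le1/2$. Let $k\ge1$ be the least number of rounds in which a matrix method estimates $v^*$ within $\epsilon R_XR_S$ on all of $\mathcal F(n,R_X,R_S)$. Then*
$$\min\Big\{\frac1{20\epsilon},\sqrt{\frac n2}\Big\}-1\ \le\ k\ \le\ O\Big(\min\Big\{\frac1\epsilon,\ \sqrt n\log\frac n\epsilon\Big\}\Big).$$
*The bound $O(1/\epsilon)$ is attained by the averaged alternating direction method.*

*Proof.* If $2(k+1)^2\le n$, the method returns the same number on both problems of Lemma 3.2. Hence $\epsilon\ge1/(20(k+1))$, which proves the lower bound. Lemma 3.1 gives $k=O(1/\epsilon)$.

For the remaining bound, scale so that $R_X=R_S=1$, and minimize $\langle C,B+Y\rangle+\sqrt n\,t$ subject to
$$Y\in S^n,\quad \Pi Y=0,\quad 0\preceq B+Y+tI\preceq4I,\quad0\le t\le3 .$$
At a feasible point,
$$\langle C,B+Y\rangle-v^*=\langle S^*,B+Y\rangle\ge-t\,\mathbf{Tr}(S^*)\ge-\sqrt n\,t.$$
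The minimum is thus $v^*$, attained at $(X^*-B,0)$. The diameter of the domain and the range of the objective are $O(\sqrt n)$. The point $(0,2)$ has distance at least $1/2$ from the relative boundary.

We use the following result of [14, Chapter 3]. Given a self-concordant barrier with parameter $\vartheta$, and a starting point whose distance to the boundary is at least $1/\kappa$ times the diameter, path following reaches an error of $\epsilon'$ times the range in $O(\sqrt\vartheta\log(\vartheta\kappa/\epsilon'))$ Newton steps. Here the logarithmic barrier has $\vartheta\le2n+2$, and each step takes $O(1)$ rounds. □

## 4. The SDP relaxations of the maximum stable set problem.

The problems of Lemma 3.2 have repeated dual constraints, which a presolver would find. We now turn to the test problems of [20, section 4.2]:
$$\theta(G)=\max\{\langle J,X\rangle:\ A_G\circ X=0,\ \mathbf{Tr}(X)=1,\ X\succeq0\},$$
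and $\theta_+(G)$, which has the additional constraint $X\ge0$. Here $A_G$ is the adjacency matrix. Both problems have the data
$$C=-J,\qquad B=I/n,\qquad\Pi Y=\tfrac12A_G\circ(Y+Y^\top)+\tfrac1n\mathbf{Tr}(Y)I. \tag{4.1}$$
In particular, a matrix method obtains $A_G=\Pi J-I$ at once.

We construct a system of parity equations in which equality of variables passes from one layer to the next. A round follows this propagation through at most three layers. The SDP follows it through all layers, with an error that grows only slowly.

**4.1. A system of parity equations.** Fix $k\ge1$ and put $L=3k+2$. Let $p$ be the least odd power of $3$ with $p\ge2L+2$. Let $\chi$ be the quadratic character of $\mathbb F_p$, so that $\chi(-1)=-1$. Put $\lambda_+=0$, and choose $\lambda_-$ so that $(\lambda_--1)/(\lambda_-+1)$ is a nonsquare other than $-1$. Then $\lambda_-\ne0$, and
$$\chi(\lambda-1)=-\chi(\lambda+1)\ne0\qquad\text{for }\lambda\in\{\lambda_+,\lambda_-\}. \tag{4.2}$$

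*Layer* $j$, for $0\le j\le L$, consists of the variables $x_j(\sigma,u)$ with $\sigma=\pm1$ and $u\in\mathbb F_p$. The sign $\sigma$ divides it into two *halves*.

*Stage* $j$, for $0\le j<L$, has one *link* for each $u\in\mathbb F_p$ and $h\in\mathbb F_p\setminus\{0\}$. The link consists of a variable $z_j(u,h)$ and two equations over $\mathbb F_2$, one for each choice of sign:
$$x_j(\chi(h),u\pm h)+x_{j+1}(\pm1,u+\lambda_\pm h)=z_j(u,h). \tag{4.3}$$
We call the three variables of an equation its *left*, *right* and *link* variables. Their *levels* are $j$, $j+1$ and $j+\frac12$. There are $M=2Lp(p-1)=O(k^3)$ equations. Quadratic residues play the same role here as in the construction of Room squares [12].

**Lemma 4.1.** *The following hold in each stage $j$.*

1. *Two distinct variables in the same half of layer $j$ are the left variables of exactly one link.*
2. *For $u\ne v$, the variables $x_{j+1}(1,u)$ and $x_{j+1}(-1,v)$ are the right variables of exactly one link. Every link arises in this way.*
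3. *Two distinct links have at most one variable in common.*

*Proof.* The set $\{u+h,u-h\}$ determines $u$ and $\pm h$, and the half determines the sign because $\chi(-1)=-1$. This proves 1. Statement 2 follows from $h=(v-u)/\lambda_-$.

For 3, it remains to show that a left variable $x_j(\sigma,v)$ and a right variable $x_{j+1}(\sigma',v')$ determine the link. We have $\chi(h)=\sigma$ and $v'-v=(\lambda_{\sigma'}\mp1)h$. By (4.2), at most one sign is possible. It determines $h$, and then $u$. □

The two equations of a link share only their link variable. Hence any two distinct equations of a stage share at most one variable.

**4.2. The graphs.** To allow amplification of the gap, we use several disjoint copies of the system.

**Definition 4.2.** A *packing* consists of $N$ *cells*, a set of copies of (4.3), and a finite $\mathbb F_2$-vector space $\Lambda$, with these properties.

- Each cell *holds* at most one equation from each copy, and every equation is held by some cell.
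- Two distinct cells hold equations from at most one common copy.
- Within a cell, each equation is assigned two independent linear forms $\psi^{\rm l},\psi^{\rm r}$ on $\Lambda$. The planes spanned for different equations of the cell meet only in $0$.

Given vectors $w_\alpha$ indexed by cells, let $\bar w$ be their mean, and let $w_s$ be their mean over the cells holding equation $s$. The packing has *constant* $\eta$ if always
$$\mathbb E_s\|w_s-\bar w\|^2\le\eta\,\mathbb E_\alpha\|w_\alpha-\bar w\|^2, \tag{4.4}$$
where $s$ ranges over the equations of all copies.

A *node* is a pair $\nu=(\alpha,\psi)$ of a cell and a linear form on $\Lambda$. For an equation held by $\alpha$, the nodes with forms $\psi^{\rm l}$, $\psi^{\rm r}$ and $\psi^{\rm l}+\psi^{\rm r}$ *name* its left, right and link variables. Other nodes name nothing.

Let $\mathcal R$ be a reflexive symmetric relation on the variables that relates only variables of equal level. We extend it to nodes. Two nodes are related if they are equal, if both forms are zero, or if they name related variables of the same copy. Let $\mathcal R_t$ relate each variable to itself, and also any two variables whose common level is at most $t$.

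Call a link *twisted* if it lies in stage $L-1$ and has $\chi(h)=-1$. Put $\operatorname{sgn}(\nu)=-1$ if $\nu$ names the link variable through the minus equation of a twisted link. Otherwise put $\operatorname{sgn}(\nu)=1$.

As in [6], we form graphs whose edges record conflicts. The vertices of $G_\tau$, for $\tau\in\{0,1\}$, are the pairs $(\alpha,\ell)$ with $\ell\in\Lambda$. Vertices $(\alpha,\ell)$ and $(\beta,\ell')$ are adjacent if some $\mathcal R_0$-related nodes $\nu=(\alpha,\psi)$ and $\nu'=(\beta,\psi')$ violate
$$(-1)^{\psi(\ell)+\psi'(\ell')}=(\operatorname{sgn}(\nu)\operatorname{sgn}(\nu'))^\tau. \tag{4.5}$$
The vertices of each cell form a clique. In $G_0$, the $N$ vertices $(\alpha,0)$ form a stable set. Consequently,
$$\theta_+(G_0)=\theta(G_0)=N. \tag{4.6}$$

**4.3. Indistinguishability.** For $\nu=(\alpha,\psi)$, let $e_\nu$ have the entry $(-1)^{\psi(\ell)}$ at $(\alpha,\ell)$ and vanish on other cells. These vectors form an orthogonal basis. Put $E_{\nu\nu'}=e_\nu e_{\nu'}^\top$. Then
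$$E_{\nu\nu'}E_{\nu'\nu''}=|\Lambda|E_{\nu\nu''},\qquad
E_{(\alpha,\psi)(\beta,\psi')}\circ E_{(\alpha,\omega)(\beta,\omega')}=E_{(\alpha,\psi+\omega)(\beta,\psi'+\omega')}, \tag{4.7}$$
and all other ordinary or entrywise products of two such matrices vanish.

Let $[\mathcal R]$ be the span of the $E_{\nu\nu'}$ over related nodes. Let $\mathcal R(\alpha,\beta)$ be the set of related pairs of forms in cells $\alpha$ and $\beta$. By (4.7), closing $[\mathcal R]$ under $\circ$ replaces each $\mathcal R(\alpha,\beta)$ by the group it generates. Definition 4.2 leaves three cases.

- If $\alpha=\beta$, then $\mathcal R(\alpha,\beta)$ is the group of all pairs $(\psi,\psi)$.
- If $\alpha\ne\beta$ hold equations of the same stage $j$ of a common copy, we call $(\alpha,\beta)$ a *block of stage $j$*. Then $\mathcal R(\alpha,\beta)$ lies in a group of order four, whose nonzero elements are the left pair, the right pair and the link pair.
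- Otherwise, at most one pair of nonzero forms names variables of the same copy and level. Then $\mathcal R(\alpha,\beta)$ is a group of order at most two.

The next relation describes what one linear phase can reach. Let $\mathcal Q_t$ relate two variables of the same level in any of the following cases:

- (a) they are related by $\mathcal R_t$;
- (b) they lie in different halves of layer $t+1$;
- (c) they are the link variables of two distinct equations that have a common $x$-variable and whose remaining $x$-variables satisfy (a) or (b).

Distinct variables related by $\mathcal Q_t$ have level at most $t+\frac32$.

**Lemma 4.3.** *For $t\ge1$, the space $[\mathcal Q_t]$ is invariant under left, right and entrywise multiplication by $[\mathcal R_{t-1}]$. Its closure under $\circ$ lies in $[\mathcal R_{t+2}]$. The closure of $[\mathcal R_0]$ under $\circ$ lies in $[\mathcal R_1]$.*

*Proof.* The relation $\mathcal R_{t-1}$ joins distinct variables only at levels where $\mathcal Q_t$ joins all pairs. Composing the two relations therefore stays within $\mathcal Q_t$. This settles ordinary products.

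For entrywise products we need
$$\mathcal R_{t-1}(\alpha,\beta)+\mathcal Q_t(\alpha,\beta)\subseteq\mathcal Q_t(\alpha,\beta).$$
This is clear when $\mathcal Q_t(\alpha,\beta)$ is a group. Only blocks of a stage $j\ge t$ with two distinct equations remain. There $\mathcal R_{t-1}(\alpha,\beta)$ consists of zero and, if the equations share a variable, the corresponding pair. In the latter case we must show that $\mathcal Q_t$ contains both of the other two pairs or neither.

Suppose first that the equations share their link variable. If $j=t$, the left pair satisfies (a) and the right pair satisfies (b). If $j>t$, the left variables are distinct and lie in one half, while the right variables are distinct and have level at least $t+2$. So neither pair is related.

Suppose next that they share an $x$-variable. By Lemma 4.1, it is the only variable common to their links, and it occurs in just one equation of each link. These two equations are therefore the only possible witnesses for (c). So the link pair is related exactly when the remaining $x$-variables are.

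Finally, consider the closure of $[\mathcal Q_t]$. In a block of stage at most $t+1$, the whole group of order four lies in $\mathcal R_{t+2}$. In later stages only equal variables are related, so $\mathcal Q_t(\alpha,\beta)$ is already a group. The same argument applies to $\mathcal R_0$, for which only stage $0$ needs closing. □

**Lemma 4.4.** *The data (4.1) of $G_0$ and $G_1$ are $k$-indistinguishable.*

*Proof.* Let $\mathcal H_0$ be the closure of $[\mathcal R_0]$ under $\circ$. For $i\ge1$, let $\mathcal K_i=[\mathcal Q_{3i-1}]$, and let $\mathcal H_i$ be its closure under $\circ$. Lemma 4.3 gives $\mathcal H_{i-1}\subseteq[\mathcal R_{3i-2}]\subseteq\mathcal K_i$ and the required invariance under multiplication.

Define $Oe_\nu=\operatorname{sgn}(\nu)e_\nu$. Then $\phi(E_{\nu\nu'})=\operatorname{sgn}(\nu)\operatorname{sgn}(\nu')E_{\nu\nu'}$ and $\phi(J)=J$. By (4.7), $\phi$ preserves $\circ$ on $\mathcal H_k$ if this product of signs is a homomorphism on each group generated by a set $\mathcal Q_{3k-1}(\alpha,\beta)$.

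The product is identically $1$ on these groups, except possibly in blocks of stage $L-1$ with two distinct equations. Since $L-1=(3k-1)+2$, only equal variables are related there, and the group has order at most two. On such a group, every sign function with value $1$ at zero is a homomorphism.

Clearly $I,J\in[\mathcal R_0]$. By (4.5), the $(\alpha,\beta)$ block of $J-A_{G_\tau}$ is the entrywise product, over the $\mathcal R_0$-related nodes $\nu,\nu'$ of these cells, of
$$\tfrac12\big(E_{(\alpha,0)(\beta,0)}+(\operatorname{sgn}(\nu)\operatorname{sgn}(\nu'))^\tau E_{\nu\nu'}\big).$$
Hence $A_{G_0}\in\mathcal H_0$ and $\phi(A_{G_0})=A_{G_1}$. The conditions of Lemma 2.3 on $\Pi$, $B$ and $C$ now follow from (4.1). □

**4.4. The gap between the optimal values.**

**Lemma 4.5.** *For a packing with constant $\eta$,*
$$\frac N{\theta(G_1)}\ge1+\frac1{100L^2\eta}.$$

*Proof.* Let $X$ be feasible for $\theta(G_1)$, and write $NX$ as the Gram matrix of vectors $v_{\alpha,\ell}$. Adjacent vertices have orthogonal vectors. Put $w_\alpha=\sum_\ell v_{\alpha,\ell}$. Since cells are cliques,
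$$\mathbb E_\alpha\|w_\alpha\|^2=1,\qquad\langle J,X\rangle=N\|\bar w\|^2 .$$
We will prove that, within each copy,
$$\|\bar w\|^2\le100L^2\,\mathbb E_s\|w_s-\bar w\|^2. \tag{4.8}$$
Averaging over copies and using (4.4) then gives $\|\bar w\|^2\le100L^2\eta(1-\|\bar w\|^2)$, which implies the lemma.

*Consequences of orthogonality.* Fix a copy. For an equation $s$, let $l_s$ be the mean of $\sum_\ell(-1)^{\psi^{\rm l}(\ell)}v_{\alpha,\ell}$ over the cells holding $s$. Define $r_s$ in the same way with $\psi^{\rm r}$. These vectors *represent* the left and right variables of $s$. Expanding inner products and dropping the terms from adjacent vertices gives two facts.

(F1) The vectors representing one $x$-variable have the same Gram matrix as the vectors $w_s$ of the corresponding equations. This also holds for all representatives of layer $0$ together. In particular, $\|l_s\|=\|r_s\|=\|w_s\|$.

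(F2) If $s,s'$ form a link, then $\langle l_s,l_{s'}\rangle=\kappa\langle r_s,r_{s'}\rangle$, where $\kappa=-1$ for a twisted link and $\kappa=1$ otherwise. Hence $\|l_s-l_{s'}\|=\|r_s-\kappa r_{s'}\|$.

Let $\zeta_j$ be the rms of $\|w_s-\bar w\|$ over the equations of stage $j$. Let $\Delta_j$ be the rms of $\|l_s-l_{s'}\|$ over its links. By (F1), $\Delta_0\le2\zeta_0$.

For a variable $x$ in a layer $j\ge1$, let $\xi(x)$ and $\omega(x)$ be the means of $r_s$ and $w_s$ over the equations with right variable $x$. By (F1), $\|\xi(x)\|=\|\omega(x)\|$, and the representative of $x$ in any equation $s$ has distance $\|w_s-\omega(x)\|$ from $\xi(x)$. By Lemma 4.1, all variables of a layer occur equally often in each adjacent stage. Jensen's inequality thus bounds the rms of $\|\omega(x)-\bar w\|$ over layer $j$ by $\zeta_{j-1}$. It follows that:

- the rms of $\|r_s-\xi(x)\|$ over stage $j-1$ is at most $\zeta_{j-1}$, because a mean minimizes squared distances;
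- the rms of $\|l_s-\xi(x)\|$ over stage $j$ is at most $\zeta_j+\zeta_{j-1}$.

*Passing through a layer.* Let $1\le j<L$. Write $\xi(x_j(\pm1,u))=m_\pm+g_\pm(u)$ with $\sum_ug_\pm(u)=0$, and put $\Sigma=\mathbb E_u(\|g_+(u)\|^2+\|g_-(u)\|^2)$. By Lemma 4.1, the mean squared $\xi$-distance between the left variables of a link in stage $j$ is $\frac p{p-1}\Sigma$. For the right variables of a link in stage $j-1$, it is
$$\|m_+-m_-\|^2+\Sigma+\frac2{p-1}\mathbb E_u\langle g_+(u),g_-(u)\rangle\ \ge\ \frac{p-2}{p-1}\Sigma .$$
The rms distance therefore grows by at most $\gamma=\sqrt{p/(p-2)}$. Stage $j-1$ has no twisted links, so (F2) and the triangle inequality give
$$\Delta_j\le\gamma(\Delta_{j-1}+2\zeta_{j-1})+2(\zeta_j+\zeta_{j-1}).$$
Thus $\Delta_j+4\zeta_j\le\gamma(\Delta_{j-1}+4\zeta_{j-1})+6\zeta_j$. Since $\gamma^L\le\exp(L/(p-2))\le\exp(1/2)$, we obtain
$$\Delta_{L-1}+4\zeta_{L-1}\le10\sum_{j=0}^{L-1}\zeta_j. \tag{4.9}$$

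*The last layer.* Write $\xi_\pm(u)=\xi(x_L(\pm1,u))$. Let $D$ be the rms of
$$\|\xi_+(u)-\chi(h)\xi_-(u+\lambda_-h)\|$$
over the links of stage $L-1$. By (F2), $D\le\Delta_{L-1}+2\zeta_{L-1}$.

The matrix $H=(\chi(v-u))_{u,v}$ satisfies $HH^\top=pI-J$, so its operator norm is $\sqrt p$. Let $t_\pm$ be the rms of $\|\xi_\pm(u)\|$. Since $\sqrt p/(p-1)\le\frac12$,
$$D^2\ge t_+^2+t_-^2-\frac{2\sqrt p}{p-1}t_+t_-\ge\tfrac12(t_+^2+t_-^2)=\mathbb E_x\|\omega(x)\|^2,$$
where $x$ ranges over layer $L$. Hence
$$\|\bar w\|\le D+\zeta_{L-1}\le\Delta_{L-1}+3\zeta_{L-1}.$$
Now (4.9) and the Cauchy–Schwarz inequality give (4.8). □

**4.5. Amplification.** The simplest packing has one copy, one cell per equation, $|\Lambda|=4$ and $\eta=1$. To decrease $\eta$, we let each cell sample many copies while keeping $\Lambda$ small, in the spirit of derandomized graph products [2].

**Lemma 4.6.** *If $q=4^r\ge2M$, there is a packing with $N=q^2$, $|\Lambda|=4q$ and constant $\eta=8M/(q-1)$.*

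*Proof.* Choose $m$ with $M\le2^m<2M$. Index the equations by distinct elements of $\mathbb F_2^m$, and fix an additive surjection $\pi:\mathbb F_q\to\mathbb F_2^m$.

The cells are the points $(t,u)\in\mathbb F_q^2$. The copies are the lines $u=dt+c$ with $d\ne0$. On its line of slope $d$, a point holds the equation with index $\pi(d^2t)$, if there is one. Every equation is held, and two points lie on at most one common line.

Identify the dual of $\Lambda$ with $\mathbb F_4^{r+1}$. It has $(4q-1)/3\ge q$ one-dimensional $\mathbb F_4$-subspaces, which supply the required planes.

Each $w_s$ is the mean of $w$ over a fiber of one of the additive surjections
$$P_d(t,u)=(u+dt,\pi(d^2t)).$$
Consider a nontrivial character $(-1)^{\operatorname{tr}(ft+gu)}$ of $\mathbb F_q^2$. It factors through $P_d$ exactly when $f=gd+hd^2$ for some $h$ in the annihilator of $\ker\pi$. This annihilator has $2^m$ elements, and each $h$ allows at most two values of $d$.

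By Parseval's identity, the squared norms of the fiber means of $w-\bar w$, averaged over fibers and over $d\ne0$, are therefore at most
$$\frac{2^{m+1}}{q-1}\,\mathbb E_\alpha\|w_\alpha-\bar w\|^2.$$
Restricting to the $M$ indices in use increases the average by a factor of at most two. □

**Theorem 4.7.** *There are absolute constants $c,c_1>0$ with the following property. For all $k\ge1$ and $n\ge c_1k^3$, there are explicit graphs $G_0$ and $G_1$ of the same order, at most $n$, whose data (4.1) are $k$-indistinguishable and which satisfy*
$$\frac{\theta_+(G_0)}{\theta_+(G_1)}\ \ge\ \frac{\theta(G_0)}{\theta(G_1)}\ \ge\ 1+c\max\Big\{\frac1{k^2},\ \frac{n^{1/3}}{k^5}\Big\}.$$

*Proof.* We apply (4.6), Lemmas 4.4 and 4.5, and $\theta_+\le\theta$. The simplest packing has $4M=O(k^3)$ vertices and gives the ratio $1+\Omega(k^{-2})$.

Let $q$ be the largest power of $4$ with $4q^3\le n$. If $q\ge2M$, Lemma 4.6 gives a ratio of at least
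$$1+\frac{q-1}{800L^2M}=1+\Omega(n^{1/3}/k^5),$$
and we take the better of the two packings. If $q<2M$, then $n^{1/3}/k^5=O(k^{-2})$, and the simplest packing suffices. □

**Corollary 4.8.** *Suppose that a matrix method with at most $k\ge1$ rounds returns a number in $[\theta(G),F\theta(G)]$ for every graph $G$ with at most $n$ vertices.*

1. *If $F=1+n^{-2/3}$, then $k=\Omega(n^{1/3})$.*
2. *For every $F\ge1$, $k=\Omega(n^{1/15}F^{-1/5})$. In particular, $F=n^{1/3-\delta}$ with $0<\delta\le1/3$ requires $k=\Omega(n^{\delta/5})$.*

*The same statements hold for $\theta_+$.*

*Proof.* If $n<c_1k^3$, both bounds hold. Otherwise the method returns the same number on $G_0$ and $G_1$, so $F$ is at least the ratio in Theorem 4.7. □

**Remark 4.9.** Parameters tuned to the instance do not help in constructing a solution. Whatever numbers are used, every matrix formed on $G_0$ within $k$ rounds lies in $\mathcal H_k$. If such a matrix $X$ is feasible, then $\phi(X)$ is feasible for $\theta(G_1)$ and has the same objective value. Hence $\langle J,X\rangle\le\theta(G_1)$.

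## 5. Conclusion.

Among matrix methods, and counting rounds in the worst case, the averaged method of [20] is optimal up to a constant factor for standard form SDPs at normalized accuracies $\epsilon\ge n^{-1/2}$. In that range, the Schur complement systems it avoids would not reduce the order of its iteration count. On the stable set relaxations, no matrix method achieves a constant-factor approximation in a polylogarithmic number of rounds.

Our bounds for graphs are not known to be tight. At relative accuracy $n^{-2/3}$, a gap remains between $n^{1/3}$ and the interior point bound $O(\sqrt n\log n)$, and we have not optimized the exponent $1/15$. It also remains open whether the logarithm in Theorem 3.3 is needed.
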